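# STABLE SUBGRADIENTS AND SANDWICHED CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the duality inequality of Borwein and Fitzpatrick from Lipschitz functions to all continuous functions on a convex body in $\mathbb R^n$, and replace the Clarke subdifferential by a smaller set of *stable* subgradients. This set reduces to the gradient at every point of differentiability, and for Lipschitz functions it lies inside the Michel–Penot subdifferential. Our inequality bounds an infimum, which need not be attained; in the Lipschitz case a passage to the limit recovers the original theorem. In particular, the Clarke–Ledyaev two-set inequality holds, up to an arbitrarily small error, for the gradient of a function that is merely differentiable. For Lipschitz functions on Banach spaces we obtain a Michel–Penot version.

**Key words** Sandwich theorem, mean value inequality, Fenchel duality, discontinuous gradient, Michel–Penot subdifferential, linking.

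## 1. Introduction and Preliminaries

The two-set mean value inequality of Clarke and Ledyaev [2] and the sandwich theorem of Lewis and Ralph [11] are both contained in a result of Borwein and Fitzpatrick [1, Theorem 2.2]. Suppose that $C\subset\mathbb R^n$ is compact and convex, that $f$ and $h$ are proper convex lower semicontinuous functions with domains in $C$, and that $g$ is Lipschitz. Then some Clarke subgradient $z^*\in\partial g(C)$ satisfies
$$f^*(z^*)+h^*(-z^*)\le\max(g-f)+\max(-g-h).\tag{1.1}$$

The proof smooths $g$ and applies Schauder's theorem. As remarked in [1], it extends to continuous $g$ if Warga's derivate containers [16] are used. However, neither construction need reduce to the gradient of a differentiable function: for $x^2\sin(1/x)$ at $0$, both contain $[-1,1]$. So these results, unlike Lagrange's theorem, do not produce a value of the derivative unless the derivative is continuous. Our aim is to remove this restriction.

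Lewis and Lucchetti [10] relax the compactness assumption in the sandwich theorem. Inequalities comparing a set with a single point are known for lower semicontinuous functions and small subdifferentials [3], and Hamamdjiev and Ivanov [6] have a two-set inequality of that generality. Theirs estimates $\inf_Yz^*-\inf_Xz^*$, whereas (1.1) estimates $\inf_Yz^*-\sup_Xz^*$. Example 5.5 shows that (1.1) is false for the Fréchet and limiting subdifferentials. We know of no earlier version of (1.1) for merely differentiable functions or for the Michel–Penot subdifferential.

In section two we prove a critical point theorem for continuous functions on $\mathbb R^N$. In section three we combine it with a linking argument to obtain our main result, Theorem 3.2: for continuous $g$ on a convex body $C$, the infimum of the left side of (1.1) over stable subgradients at interior points of $C$ is at most the right side. Section four treats the two-function inequalities of [1]. Section five gives noncompact extensions and limiting examples.

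We first fix notation and prove two lemmas. A *convex body* is a compact convex set with nonempty interior, $B(z;r)$ is an open Euclidean ball, and $I_A$ is the indicator function of $A$. We note that
$$f^*(p)+h^*(-p)=\sup_{x,y}\{\langle x-y,p\rangle-f(x)-h(y)\},\tag{1.2}$$
which is unchanged when $f$ and $h$ are translated together.

For $g$ Lipschitz near a point $z$ of a Banach space, the Michel–Penot derivative and subdifferential [12] are
$$g^\diamond(z;v):=\sup_w\limsup_{t\downarrow0}\frac{g(z+tw+tv)-g(z+tw)}t,\qquad \partial^\diamond g(z):=\{p:\ p\le g^\diamond(z;\cdot)\}.$$
The function $g^\diamond(z;\cdot)$ is continuous and sublinear, and $\emptyset\ne\partial^\diamond g(z)\subset\partial g(z)$. If $g$ has a Gâteaux derivative at $z$, it is the only element of $\partial^\diamond g(z)$.

**Definition.** Let $g$ be continuous near $z\in\mathbb R^n$. An *approximating sequence* for $g$ at $z$ consists of radii $r_j\to0$ and $C^1$ functions $\gamma_j$ on $B(z;r_j)$ with
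$$\sup_{B(z;r_j)}|\gamma_j-g|=o(r_j).$$
We call $p$ a *stable subgradient*, and write $p\in\partial_sg(z)$, if
$$d\big(p,\nabla\gamma_j(B(z;r_j))\big)\to0$$
for every approximating sequence.

Approximation to within $o(r)$ on balls of radius $r$ goes back to Halkin's set-valued derivatives [5]. We retain only the vectors that no such approximation can avoid.

**Lemma 1.1.** *Let $g$ be continuous near $z\in\mathbb R^n$.*

(a) *If $g$ is differentiable at $z$, then $\partial_sg(z)=\{\nabla g(z)\}$.*

(b) *If $g$ is Lipschitz near $z$, then $\partial_sg(z)\subset\partial^\diamond g(z)$.*

(c) *Let $P$ be closed. Suppose that, for each $\epsilon>0$, $g$ is near $z$ a uniform limit of $C^1$ functions with gradients within $\epsilon$ of $P$, as happens when $P$ is a derivate container. Then $\partial_sg(z)\subset P$.*

**Proof.** (a) Put $p:=\nabla g(z)$. The affine approximation to $g$ supplies an approximating sequence, so $\partial_sg(z)\subset\{p\}$. Conversely, take any approximating sequence and $\sigma>0$, and minimise $\gamma_j(x)-\langle x,p\rangle+\sigma\|x-z\|^2/r_j$ over $\|x-z\|\le r_j/2$. For large $j$ the minimiser is interior, and there $\|\nabla\gamma_j-p\|\le\sigma$.

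(b) If $p\notin\partial^\diamond g(z)$, there are a unit vector $v$ and $\sigma>0$ with $g^\diamond(z;v)\le\langle v,p\rangle-\sigma$. By the Arzelà–Ascoli theorem there are $r_j\downarrow0$ such that $(g(z+r_j\,\cdot)-g(z))/r_j$ converges locally uniformly to a Lipschitz function $u$ on $\mathbb R^n$. The definition of $g^\diamond$ gives $u(w+sv)-u(w)\le s\,g^\diamond(z;v)$ for all $w$ and all $s>0$. Hence mollifications $u_j$, converging uniformly to $u$, satisfy $\langle v,\nabla u_j\rangle\le\langle v,p\rangle-\sigma$. The functions $\gamma_j(x):=g(z)+r_ju_j((x-z)/r_j)$ form an approximating sequence with $\|\nabla\gamma_j-p\|\ge\sigma$.

(c) Choose $r_j<1/j$ and a $C^1$ function within $r_j^2$ of $g$ on $B(z;r_j)$ whose gradients are within $1/j$ of $P$. QED

**Lemma 1.2.** *Let $g$, $g_1$, $g_2$ be continuous and let $\phi$ be $C^1$. Then*

(a) *$\partial_s(-g)(z)=-\partial_sg(z)$ and $\partial_s(g+\phi)(z)=\partial_sg(z)+\nabla\phi(z)$;*

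(b) *the stable subgradients of $g_1(x)+g_2(y)$ at $(x,y)$ lie in $\partial_sg_1(x)\times\partial_sg_2(y)$.*

**Proof.** For (a), negate the approximating sequences, or add to them the affine approximation to $\phi$ at $z$. For (b), let $(p,q)$ be a stable subgradient of the sum and let $(\gamma_j,r_j)$ approximate $g_1$ at $x$. Choose smooth $\tilde\gamma_j$ within $r_j^2$ of $g_2$ on $B(y;r_j)$. The sums of $\gamma_j$ and $\tilde\gamma_j$ form an approximating sequence at $(x,y)$, so $d(p,\nabla\gamma_j(B(x;r_j)))\to0$. The argument for $q$ is symmetric. QED

## 2. One Function

We show that a continuous function on $\mathbb R^N$ whose stable subgradients stay away from zero has acyclic sublevel sets. There is no gradient flow to use, so we push cycles downwards by induction on their dimension.

Homology is singular, with integer coefficients, and we use only its standard properties [7, Chapter 2]. For open $W,U\subset\mathbb R^N$ write
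$$H_k(W|U):=H_k(W,W\cap U).$$
All maps between these groups are induced by inclusions. A compact set $Z$ is *$k$-negligible for $U$* if every open $V\supset Z$ contains an open $W\supset Z$ such that $H_k(W|U)\to H_k(V|U)$ is zero. A continuous function $\Psi$ is *$k$-regular at $w$* if $\{w\}$ is $k$-negligible for $\{\Psi<\Psi(w)\}$.

The next two lemmas are an elementary form of the non-characteristic deformation lemma of Kashiwara and Schapira [9, Proposition 2.7.2]. Treating one degree at a time is the idea behind the truncated microsupport of [8]. Vichery [14] used local homology to define a subdifferential; it has closed graph, so it too can be larger than the gradient. The new step here is Proposition 2.3.

**Lemma 2.1.** *If every point of a compact set $Z$ is $j$-negligible for $U$ for all $j\le k$, then $Z$ is $k$-negligible for $U$.*

**Proof.** We use induction on $k$, the case $k=-1$ being trivial. Fix an open $V\supset Z$. Call a compact set $Y\subset Z$ *good* if it has an open neighbourhood $W\subset V$ for which $H_k(W|U)\to H_k(V|U)$ is zero. Finitely many good sets cover $Z$, so it suffices to show that a union of two good sets is good.

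Let $Y_1,Y_2$ be good, with neighbourhoods $W_1,W_2$. By induction, $Y_1\cap Y_2$ has an open neighbourhood $W_0\subset W_1\cap W_2$ such that $H_{k-1}(W_0|U)\to H_{k-1}(W_1\cap W_2|U)$ is zero. The compact sets $Y_i\setminus W_0$ have disjoint open neighbourhoods $O_i\subset W_i$. Put $W_i':=W_0\cup O_i$, so that $W_1'\cap W_2'=W_0$.

Take a class in $H_k(W_1'\cup W_2'|U)$. By naturality of the relative Mayer–Vietoris sequence, its image in $H_k(W_1\cup W_2|U)$ has zero boundary in $H_{k-1}(W_1\cap W_2|U)$. That image is therefore a sum of classes from $H_k(W_1|U)$ and $H_k(W_2|U)$, and so vanishes in $H_k(V|U)$. QED

**Lemma 2.2.** *Let $\Psi$ and $\beta\ge0$ be continuous on $\mathbb R^N$, where $\beta$ has compact support $K$, and put $U_s:=\{\Psi<s\beta\}$. Suppose that $\Psi-s\beta$ is $j$-regular at each point of $K$ for all $j\le k$ and $s\in[0,1]$. If $V$ is open and contains $K\cap\{\Psi\le\beta\}$, then*
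$$H_k(V\cap U_1|U_0)\to H_k(V|U_0)$$
*is zero.*

**Proof.** Let $\alpha$ lie in the image, and let $\alpha_s$ be its image in $H_k(V|U_s)$. The sets $U_s$ increase with $s$, and $\alpha_1=0$. Put $m:=\inf\{s\in[0,1]:\alpha_s=0\}$.

We claim that $\alpha_m=0$, and may suppose $m<1$. The set $Z:=K\cap\{\Psi=m\beta\}$ is a compact subset of $V$. By Lemma 2.1 it has an open neighbourhood $W\subset V$ such that $H_k(W|U_m)\to H_k(V|U_m)$ is zero. On the compact set $K\setminus(U_m\cup W)$ we have $\Psi>m\beta$, and off $K$ the sets $U_s$ all agree. Hence $U_s\subset U_m\cup W$ for some $s\in(m,1]$.

Since $\alpha_s=0$, the exact sequence of the triple $(V,V\cap U_s,V\cap U_m)$ shows that $\alpha_m$ comes from $H_k(V\cap U_s|U_m)$. It therefore comes from $H_k((V\cap U_m)\cup W|U_m)$, which by excision is $H_k(W|U_m)$. This proves the claim.

If $m>0$ then $U_m=\bigcup_{s<m}U_s$. As chains have compact support, $\alpha_s=0$ for some $s<m$, a contradiction. Thus $\alpha=\alpha_0=0$. QED

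**Proposition 2.3.** *Let $\Theta:\mathbb R^N\to\mathbb R$ be continuous, and suppose all its stable subgradients have norm at least $\delta>0$. If $\phi$ is $C^1$ on $\mathbb R^N$ and $\|\nabla\phi(w)\|<\delta$, then $\Theta-\phi$ is $k$-regular at $w$ for every $k\ge0$.*

**Proof.** Assume the assertion in all degrees below $k$, for all $\phi$ and $w$. Now fix $\phi$ and $w$, put $\Psi:=\Theta-\phi$, and add a constant so that $\Psi(w)=0$. Write $B_r:=B(w;r)$ and fix $R>0$.

By Lemma 1.2, $0\notin\partial_s\Psi(w)$. So there is an approximating sequence for $\Psi$ at $w$ whose gradients all have norm at least some $\sigma>0$. Choose $0<\eta<\sigma/16$ with $\|\nabla\phi(w)\|+5\eta<\delta$. A late member of the sequence gives $\rho<R$ and a $C^1$ function $\gamma$ such that, on $B_\rho$,
$$|\gamma-\Psi|\le\eta\rho/2,\qquad\|\nabla\gamma\|\ge\sigma,\qquad\|\nabla\phi\|+5\eta<\delta.\tag{2.1}$$
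Choose $0<r<\rho/4$ with $\Psi<\eta\rho$ on $B_r$. Let $c$ be a $k$-chain in $B_r$ whose boundary $\partial c$ lies in $\{\Psi<0\}$. We must show that $c$ vanishes in $H_k(B_R|\{\Psi<0\})$.

*Step 1: lowering the boundary.* We find a $k$-chain $d$ in $V:=B_{\rho/2}\cap\{\Psi<0\}$ such that $\partial(c-d)$ lies in $\{\Psi<-\eta\rho\}$. If $k=0$, take $d=0$.

Otherwise choose $\nu>0$ with $\Psi<-\nu$ on the support of $\partial c$. Choose a $C^1$ function $\beta$ with compact support $K\subset B_{\rho/2}$ such that
$$0\le\beta\le\eta\rho,\qquad \beta=\eta\rho\ \text{ on }B_{\rho/4},\qquad\|\nabla\beta\|\le5\eta.$$
We apply Lemma 2.2 in degree $k-1$ to $\Psi+\nu+\eta\rho$ and $\beta$. Its regularity hypothesis holds by induction, since $\|\nabla(\phi+s\beta)\|<\delta$ on $K$. Also $K\cap\{\Psi+\nu+\eta\rho\le\beta\}\subset V$, and $\partial c$ is a cycle in $V\cap U_1$. Hence $\partial c=\partial d+e$, with $d$ in $V$ and $e$ in $V\cap U_0\subset\{\Psi<-\eta\rho\}$, as required.

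The chains $c$ and $c-d$ define the same class in $H_k(B_R|\{\Psi<0\})$, and $c-d$ is a relative cycle of the pair
$$(P,Q):=\big(B_{\rho/2}\cap\{\Psi<\eta\rho\},\ B_{\rho/2}\cap\{\Psi<-\eta\rho\}\big).$$

*Step 2: lowering the chain.* Mollifying and cutting off $-\nabla\gamma/\|\nabla\gamma\|$ gives a smooth compactly supported vector field $X$ with $\|X\|\le1$, such that $\langle X,\nabla\gamma\rangle\le-\sigma/2$ on $B_{3\rho/4}$. Let $x\mapsto x_t$ be its flow. If $x\in B_{\rho/2}$ and $0\le t\le\rho/4$, then $x_t\in B_{3\rho/4}$, and (2.1) gives
$$\Psi(x_t)\le\Psi(x)+\eta\rho-\sigma t/2.$$
Thus $Q$ stays in $\{\Psi<0\}$ throughout. At time $\rho/4$ all of $P$ is in $\{\Psi<0\}$, because $2\eta<\sigma/8$. So the inclusion of $(P,Q)$ in $(B_R,B_R\cap\{\Psi<0\})$ is homotopic, through maps of pairs, to a map into $B_R\cap\{\Psi<0\}$. It therefore induces zero on homology. QED

**Theorem 2.4.** *Let $\Theta:\mathbb R^N\to\mathbb R$ be continuous, with $0\notin\operatorname{cl}\partial_s\Theta(\mathbb R^N)$. Then $\{\Theta<0\}$ has the homology of a point.*

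**Proof.** Take $\delta$ as in Proposition 2.3, and let $c$ be a relative cycle of $(\mathbb R^N,\{\Theta<0\})$. There is a compactly supported $C^1$ function $\beta\ge0$ with $\|\nabla\beta\|<\delta$ everywhere and $\beta>\Theta$ on the support of $c$. By Proposition 2.3 we may apply Lemma 2.2 with $\Psi=\Theta$ and $V=\mathbb R^N$, so the class of $c$ is zero. Thus $H_k(\mathbb R^N,\{\Theta<0\})=0$ for all $k$. QED

## 3. Three Functions

We begin with a strict sandwich theorem. The auxiliary function in its proof is a generating function of the kind used in symplectic topology [15], and the linking construction is modelled on the classical one in [13].

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be a convex body, and let $f$ and $h$ be proper convex lower semicontinuous functions with domains in $C$. If $g:C\to\mathbb R$ is continuous and $f>g>-h$ on $C$, then there are $z\in\operatorname{int}C$ and $z^*\in\partial_sg(z)$ with*
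$$f^*(z^*)+h^*(-z^*)<0.$$

**Proof.** *Step 1: preparation.* Translate so that $0\in\operatorname{int}C$. Compose $g$ with the nearest point projection onto $C$, making it bounded and uniformly continuous on $\mathbb R^n$.

Replacing $f$ and $h$ by $\lambda f(\cdot/\lambda)$ and $\lambda h(\cdot/\lambda)$ multiplies both conjugates by $\lambda$. Since $f-g$ and $h+g$ have positive minima, it preserves $f>g>-h$ when $\lambda<1$ is close to $1$. So we may assume that both domains lie in a compact convex set $D\subset\operatorname{int}C$. Fix $m>0$ with $f\ge g+4m$ and $h\ge-g+4m$.

The conjugates $f^*$ and $h^*$ are Lipschitz. Convolution with an even mollifier gives smooth convex Lipschitz functions $F$ and $G$ with
$$f^*\le F\le f^*+m,\qquad h^*\le G\le h^*+m.$$
Then $F^*\ge f-m$ and $G^*\ge h-m$. For $x=\nabla F(p)$ and $y=\nabla G(-p)$, Fenchel's equation shows that $x,y\in D$ and
$$g(x)-\langle x,p\rangle+F(p)\le-3m,\qquad g(y)-\langle y,p\rangle-G(-p)\ge3m.\tag{3.1}$$

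Since $g$ is bounded and uniformly continuous, a sufficiently small $\mu>0$ satisfies
$$|g(x+\mu p)-g(x)|\le m+\tfrac\mu2\|p\|^2\quad\text{for all }x,p.\tag{3.2}$$
Put
$$\Lambda(p):=F(p)+G(-p),\qquad\xi(p):=\nabla F(p)+\mu p,\qquad\zeta(p):=\nabla G(-p)-\mu p.$$

*Step 2: the auxiliary function.* Take a $C^1$ function $\tau$ with $\tau=0$ on $(-\infty,0]$, $\tau=1$ on $[1,\infty)$ and $0\le\tau'\le2$. On $\mathbb R^{2n+1}$ define
$$\Theta(z,p,t):=g(z)-\langle z,p\rangle+\tau(t)F(p)-(1-\tau(t))G(-p)+mt.$$
From (3.1) and (3.2),
$$\Theta(\xi(p),p,t)\le-2m-\tfrac\mu2\|p\|^2-(1-\tau(t))\Lambda(p)+mt,\tag{3.3}$$
$$\Theta(\zeta(p),p,t)\ge2m+\tfrac\mu2\|p\|^2+\tau(t)\Lambda(p)+mt.\tag{3.4}$$
The right side of (3.3) is negative when $t=1$. As $\Lambda$ is Lipschitz, it is also negative when $t\le1$ and $\|p\|+|t|$ is large. Likewise the right side of (3.4) is positive when $t=0$, and when $t\ge0$ and $\|p\|+t$ is large.

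*Step 3: linking.* The map $\xi-\zeta$ is the gradient of the smooth strongly convex function $\Lambda+\mu\|\cdot\|^2$, so it is a homeomorphism of $\mathbb R^n$. Hence
$$u:=z-\zeta(p),\qquad v:=z-\xi(p),\qquad t$$
are global continuous coordinates on $\mathbb R^{2n+1}$, and $\|p\|\to\infty$ as $\|u-v\|\to\infty$. Let $B_T$ be the closed ball of radius $T$ about $0$ in $\mathbb R^n$. By Step 2, for large $T\ge2$,
$$\Theta<0\ \text{ on }\ S:=\{v=0,\ (u,t)\in\operatorname{bd}(B_T\times[-T,1])\},$$
$$\Theta>0\ \text{ on }\ S':=\{u=0,\ (v,t)\in\operatorname{bd}(B_T\times[0,T])\}.$$
The continuous map
$$\Pi(u,v,t):=\big(u,\ \min\{t,\,T-t,\,T-\|v\|\}\big)$$
vanishes exactly on $S'$, so it sends $\{\Theta<0\}$ into $\mathbb R^{n+1}\setminus\{0\}$. On $S$ it is $(u,0,t)\mapsto(u,t)$, a homeomorphism onto the boundary of a convex body with $0$ in its interior. Therefore $S$ carries a nonzero class in $H_n(\{\Theta<0\})$.

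*Step 4: conclusion.* By Theorem 2.4, for every $\epsilon>0$ the function $\Theta$ has a stable subgradient of norm less than $\epsilon$ at some point $(z,p,t)$. By Lemmas 1.1(a) and 1.2, this subgradient has the form
$$\big(z^*-p,\ \ \tau(t)\nabla F(p)+(1-\tau(t))\nabla G(-p)-z,\ \ \tau'(t)\Lambda(p)+m\big)$$
with $z^*\in\partial_sg(z)$.

The second component gives $d(z,D)<\epsilon$, so $z\in\operatorname{int}C$ when $\epsilon$ is small. For $\epsilon<m/2$ the third gives $\tau'(t)\Lambda(p)<-m/2$, whence $\Lambda(p)<-m/4$. The first now gives
$$f^*(z^*)+h^*(-z^*)\le\Lambda(z^*)<-m/4+\epsilon\operatorname{Lip}(\Lambda),$$
which is negative for small $\epsilon$. QED

Our main result follows.

**Theorem 3.2.** *Let $C\subset\mathbb R^n$ be a convex body, and let $f$ and $h$ be proper convex lower semicontinuous functions with domains in $C$. For every continuous $g:C\to\mathbb R$,*
$$\inf_{z^*\in\partial_sg(\operatorname{int}C)}\big(f^*(z^*)+h^*(-z^*)\big)\le\max(g-f)+\max(-g-h).$$

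**Proof.** For each $\epsilon>0$, apply Theorem 3.1 to $f+\max(g-f)+\epsilon$ and $h+\max(-g-h)+\epsilon$. QED

**Corollary 3.3.** (Differentiable functions) *If, in Theorem 3.2, $g$ is differentiable on $\operatorname{int}C$, then*
$$\inf_{z\in\operatorname{int}C}\big(f^*(\nabla g(z))+h^*(-\nabla g(z))\big)\le\max(g-f)+\max(-g-h).$$

**Proof.** Use Lemma 1.1(a). QED

The gradient here need be neither continuous nor locally bounded.

**Corollary 3.4.** (Lipschitz functions) *If, in Theorem 3.2, $g$ is Lipschitz on a neighbourhood of $C$, then (1.1) holds for some*
$$z^*\in\operatorname{cl}\partial_sg(\operatorname{int}C)\subset\operatorname{cl}\partial^\diamond g(C)\subset\partial g(C).$$

**Proof.** The set $\partial g(C)$ is compact, so the inclusions follow from Lemma 1.1(b). The continuous function (1.2) attains its minimum on the first set. QED

**Corollary 3.5.** (Two-set mean value inequality) *Let $X$ and $Y$ be nonempty compact convex subsets of a convex body $C\subset\mathbb R^n$, let $g:C\to\mathbb R$ be continuous, and let $\epsilon>0$. There are $z\in\operatorname{int}C$ and $z^*\in\partial_sg(z)$ such that*
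$$\langle x-y,z^*\rangle<\max_Xg-\min_Yg+\epsilon\quad\text{for all }x\in X,\ y\in Y.$$
*If $g$ is differentiable on $\operatorname{int}C$, then $z^*=\nabla g(z)$.*

**Proof.** Take $f:=I_X$ and $h:=I_Y$ in Theorem 3.2. QED

**Remark.** By (1.2), a compact convex set of lower positive dimension can be treated inside its affine hull. By Lemma 1.1(c), Theorem 3.2 remains true when $\partial_sg(z)$ is replaced by any derivate container.

## 4. Two Functions

The two-function inequalities of [1, section 3] were obtained there from a second fixed point argument. Their stable versions follow from Theorem 3.2, and in fact $f(x)+h(y)$ may be replaced by any jointly convex function.

**Theorem 4.1.** *Let $C\subset\mathbb R^n$ be a convex body, and let $\Phi$ be proper convex lower semicontinuous with domain in $C\times C$. For every continuous $g:C\to\mathbb R$,*
$$\inf_{z^*\in\partial_sg(\operatorname{int}C)}\Phi^*(z^*,-z^*)\le\max_{x,y\in C}\big(g(x)-g(y)-\Phi(x,y)\big).$$

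**Proof.** Apply Theorem 3.2 on $C\times C$ to $\tilde g(x,y):=g(x)-g(y)$, with $f:=\Phi$ and $h$ the indicator of the diagonal of $C\times C$. Then $\max(-\tilde g-h)=0$. By Lemma 1.2, each stable subgradient of $\tilde g$ at an interior point is $(p,-q)$ with $p,q\in\partial_sg(\operatorname{int}C)$. Writing
$$\langle x-y,q\rangle=\langle x,p\rangle-\langle y,q\rangle+\langle x,q-p\rangle,$$
we obtain
$$\Phi^*(q,-q)\le\Phi^*(p,-q)+\max_{x\in C}\langle x,q-p\rangle=f^*(p,-q)+h^*(-p,q).$$
Take $z^*:=q$. QED

**Corollary 4.2.** *Let $\alpha\ne1$, let $f$ be proper convex lower semicontinuous, and let $g$ be continuous on a convex body $C\subset\mathbb R^n$ containing $\operatorname{dom}f$ and $\alpha\operatorname{dom}f$. Then*
$$\inf_{z^*\in\partial_sg(\operatorname{int}C)}f^*(z^*)\le\max_{a\in\operatorname{dom}f}\Big(\frac{g(\alpha a)-g(a)}{\alpha-1}-f(a)\Big).$$

**Proof.** If $\alpha<1$, put $\Phi(a,\alpha a):=(1-\alpha)f(a)$. If $\alpha>1$, put $\Phi(\alpha a,a):=(\alpha-1)f(a)$. Let $\Phi$ be $+\infty$ elsewhere. In both cases $\Phi^*(p,-p)=|\alpha-1|f^*(p)$, and Theorem 4.1 applies. QED

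**Corollary 4.3.** *Let $B$ be the closed unit ball of a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. If $g$ is continuous on $B$ and differentiable on $\operatorname{int}B$, then*
$$\inf_{\operatorname{int}B}\|\nabla g\|_*\le\max_{a\in B}\frac{g(a)-g(-a)}2.$$

**Proof.** Take $f:=I_B$ and $\alpha:=-1$. QED

## 5. Extensions and Examples

Write $\Delta:=\sup(g-f)+\sup(-g-h)$. We first sharpen [1, Theorem 5.1].

**Theorem 5.1.** *Let $C$ be a convex subset of a Banach space, containing the domains of proper convex lower semicontinuous functions $f$ and $h$. Let $g$ be Lipschitz on an open set containing $C$. Then*
$$f^*(z^*)+h^*(-z^*)\le\Delta$$
*for some $z^*$ in the weak\* closure of $\partial^\diamond g(C)$. If $C$ is compact, the infimum of the left side over $\partial^\diamond g(C)$ itself is at most $\Delta$.*

**Proof.** We may assume $\Delta<\infty$. Take nonempty finite sets $X\subset\operatorname{dom}f$ and $Y\subset\operatorname{dom}h$, and $\epsilon>0$. We claim that some $p\in\partial^\diamond g(C)$ satisfies
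$$\langle x-y,p\rangle-f(x)-h(y)<\Delta+\epsilon\quad(x\in X,\ y\in Y).\tag{5.1}$$
Put $P:=\operatorname{conv}(X\cup Y)$. If $P$ is a point, any $p$ will do. Otherwise apply Theorem 3.2 and Lemma 1.1(b), in the affine hull of $P$, to $f+I_P$, $h+I_P$ and $g$. We obtain $z\in P$ and a linear functional on $\operatorname{span}(P-P)$ which satisfies (5.1) and is dominated by $g^\diamond(z;\cdot)$. The Hahn–Banach theorem extends it to an element of $\partial^\diamond g(z)$, proving the claim.

These functionals form a bounded net indexed by $(X,Y,\epsilon)$. By (1.2), any weak\* cluster point will serve as $z^*$. When $C$ is compact, bounded weak\* convergence is uniform on $C$. Then $f^*$ and $h^*$ are weak\* continuous on bounded sets, which gives the last assertion. QED

If this $g$ is Gâteaux differentiable on $C$, then $\partial^\diamond g(C)$ is the set of its derivatives there. In finite dimensions a constraint qualification can replace both compactness and the Lipschitz condition.

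**Theorem 5.2.** *Let $f$ and $h$ be proper convex lower semicontinuous on $\mathbb R^n$, with $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}h)$. If $g:\mathbb R^n\to\mathbb R$ is continuous and $\Delta<\infty$, then $f^*(z^*)+h^*(-z^*)\le\Delta$ for some $z^*\in\operatorname{cl}\partial_sg(\mathbb R^n)$.*

**Proof.** For large $j$, restrict $f$ and $h$ to the closed ball of radius $j$. Theorem 3.2 gives $p_j\in\partial_sg(\mathbb R^n)$ with
$$\langle x-y,p_j\rangle-f(x)-h(y)\le\Delta+1/j\quad(\|x\|,\|y\|\le j).$$
There are finitely many pairs $(x_i,y_i)\in\operatorname{dom}f\times\operatorname{dom}h$ with $0\in\operatorname{int}\operatorname{conv}\{x_i-y_i\}$. Substituting these shows that $(p_j)$ is bounded. Let $z^*$ be a cluster point. QED

Even for a Lipschitz function, Theorem 3.2 can be nearly sharp where the Clarke form says nothing.

**Example 5.3.** Identify $\mathbb R^2$ with $\mathbb C$ and fix $\epsilon\in(0,1)$. Choose a smooth function $\theta$ on $[0,\infty)$ which equals $\pi$ near $0$, vanishes on $[1/2,\infty)$ and satisfies $|r\theta'(r)|\le\epsilon$. Put
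$$\varphi(x):=\operatorname{Re}\big(xe^{i\theta(|x|)}-x\big),\qquad g(x):=\operatorname{Re}x+\sum_{j\ge1}8^{-j}\varphi\big(8^j(x-2^{-j})\big).$$
The summands have disjoint supports, and $g(x)=\operatorname{Re}x+O(|x|^3)$ at $0$. So $g$ is differentiable everywhere. Differentiating $\operatorname{Re}(xe^{i\theta(|x|)})$ shows that $1-\epsilon\le\|\nabla g\|\le1+\epsilon$.

Since $\nabla g(0)=(1,0)$ and $\nabla g(2^{-j})=(-1,0)$, we have $0\in\partial g(0)$. Let $f$ and $h$ both be the indicator of the closed unit disc. The Clarke form of (1.1) is satisfied by $z^*=0$, and yields only $\Delta\ge0$. Theorem 3.2 yields $\Delta\ge2(1-\epsilon)$, while in fact $\Delta\le2(1+\epsilon)$.

Next we show that the infimum in Theorem 3.2 need not be attained, even when $g$ is differentiable and Lipschitz on a neighbourhood of $C$. We start from a function whose zero set branches although its gradient never vanishes, like an example of Buczolich reported in [4].

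**Example 5.4.** Let $\psi(s):=s(s^2-1)/(s^2+1)$, and put
$$u(x,y):=\begin{cases}x^2\psi(y/x^2)&\text{if }x>0,\\ y&\text{if }x\le0.\end{cases}$$
Since $|u(x,y)-y|\le x^2$, the function $u$ is differentiable, with gradient $(0,1)$, wherever $x\le0$. For $x>0$ and $s=y/x^2$,
$$\nabla u=\big(2x(\psi(s)-s\psi'(s)),\ \psi'(s)\big).$$
This is locally bounded on $\mathbb R^2$, so $u$ is locally Lipschitz. It is never zero, because the zeros of $\psi$ are simple.

On $\mathbb R^3$ define
$$g(x,y,t):=u\Big(x,\ y+\frac{tx}{1+x^2}\Big),$$
and let
$$X:=\{(x,0,0):|x|\le1\},\qquad Y:=\{(x,-x,1):|x|\le1\}.$$
Then $g=0$ on $X$. On $Y$ it equals $u(x,-x^3/(1+x^2))$, which vanishes at $x=0$ and is nonnegative since $\psi>0$ on $(-1,0)$. So $\Delta=0$ for $f:=I_X$, $h:=I_Y$ and $C:=\operatorname{conv}(X\cup Y)$.

At every point of $\mathbb R^3$ the gradient $p=\nabla g$ satisfies $(p_1,p_2)\ne0$ and $|p_3|\le|p_2|/2$. Hence
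$$f^*(p)+h^*(-p)=|p_1|+|p_1-p_2|-p_3\ge\tfrac12\big(|p_1|+|p_1-p_2|\big)>0=\Delta.$$

Finally, one-sided subgradients do not suffice, and Corollary 3.3 does not tolerate a single exceptional point.

**Example 5.5.** Let $g(x):=(x_2^2-x_1^2)/\|x\|$ on $\mathbb R^2$, with $g(0):=0$. Let $f$ and $h$ be the indicators of $[-1,1]\times\{0\}$ and $\{0\}\times[-1,1]$. Then $\Delta=0$ and $f^*(p)+h^*(-p)=|p_1|+|p_2|$.

The function $g$ is Lipschitz. Away from $0$ it is smooth with $\|\nabla g\|\ge1$, and at $0$ it has no Fréchet subgradient or supergradient. So (1.1) fails by at least $1$ for all Fréchet subgradients and supergradients, and for all their limits.

**Open Problems.**

(i) Let $n=2$ and let $g$ be differentiable on a neighbourhood of $C$. Must (1.1) hold with $z^*=\nabla g(z)$ for some $z\in C$?

(ii) Does the last assertion of Theorem 5.1 hold for the derivatives of a Fréchet differentiable function that is not locally Lipschitz?

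(iii) Is every differentiable function on $\mathbb R^n$ a locally uniform limit of $C^1$ functions whose gradient graphs approach the closure of the graph of its gradient? This would open a route to Corollary 3.3 by smoothing.

## REFERENCES

[1] J. M. Borwein and S. P. Fitzpatrick, Duality inequalities and sandwiched functions, *Nonlinear Anal.* 46 (2001), 365–380.

[2] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities, *Proc. Amer. Math. Soc.* 122 (1994), 1075–1083.

[3] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* 344 (1994), 307–324.

[4] M. Elekes, Level sets of differentiable functions of two variables with non-vanishing gradient, arXiv:1109.4959.

[5] H. Halkin, Interior mapping theorem with set-valued derivatives, *J. Analyse Math.* 30 (1976), 200–207.

[6] M. Hamamdjiev and M. Ivanov, New multidirectional mean value inequality, arXiv:1701.01478.

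[7] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[8] M. Kashiwara, T. Monteiro Fernandes and P. Schapira, Truncated microsupport and holomorphic solutions of D-modules, arXiv:math/0203091.

[9] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, 1990.

[10] A. S. Lewis and R. E. Lucchetti, Nonsmooth duality, sandwich, and squeeze theorems, *SIAM J. Control Optim.* 38 (2000), 613–626.

[11] A. S. Lewis and D. Ralph, A nonlinear duality result equivalent to the Clarke–Ledyaev mean value inequality, *Nonlinear Anal.* 26 (1996), 343–350.

[12] P. Michel and J.-P. Penot, Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, *C. R. Acad. Sci. Paris Sér. I* 298 (1984), 269–272.

[13] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, CBMS 65, Amer. Math. Soc., 1986.

[14] N. Vichery, Homological differential calculus, arXiv:1310.4845.

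[15] C. Viterbo, Symplectic topology as the geometry of generating functions, *Math. Ann.* 292 (1992), 685–710.

[16] J. Warga, Derivate containers, inverse functions, and controllability, in *Calculus of Variations and Control Theory* (D. L. Russell, ed.), Academic Press, 1976, 13–46.
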